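# Hiding Sensitive Features from Partially Informed Attackers, with Optimal Rates for ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation-aware differential privacy (CorrDP) protects an insensitive feature according to how far it can move the conditional law of the sensitive ones, maximized over subsets of features. We ask what it costs to defeat the attackers that this maximum suggests: those who already know some of a person's features. We study pure privacy for convex empirical risk minimization (ERM) in arbitrary dimension, with $k$ sensitive values and $m$ insensitive features. In three settings we show that the worst-case optimal excess risk is $\Theta(\min\{1,\sqrt{\Lambda/(n\epsilon)}\})$, with no logarithmic gap.

- If the attacker's subset lies in a family $\mathcal I$ and the correlation is arbitrary, then $\Lambda=\log k+\log|\mathcal I|$.
- If the subset is arbitrary and the features are conditionally independent, with total variation scores summing to $W$, then $\Lambda=\log k+W$, however many features there are.
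- If these features are binary and only $W$ is known, then $\Lambda=\log k+W\log(m/W)$ for $1\le W\le m/2$.

One algorithm gives all three upper bounds. It applies to any family of attackers, composes adaptively, and pays only a channel capacity associated with the family.

## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) conceals a person's whole record. Often only a small part of the record is confidential, and concealing the rest costs accuracy. The rest cannot simply be published, because it carries evidence about the confidential part.

Consider a health registry that stores a diagnosis next to thousands of routine entries. A stranger knows none of a patient's routine entries, an employer knows some, and a pharmacy knows others. A release that tells the stranger nothing about the diagnosis may be decisive for the pharmacy. The CorrDP framework of Wang, Zhang and Cummings (2026) anticipates this: its distance between two records is a total variation (TV) distance between conditional laws of the sensitive features, maximized over all subsets of features. However, CorrDP uses this distance to set budgets for neighboring databases. It does not state what an attacker holding such a subset can infer.

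ERM is a natural place to measure what such a guarantee costs. Under DP its error grows with the dimension (Bassily et al., 2014). Wang et al. assign a score $TV(j)$ to each insensitive feature. They report an error governed by the number $m_s$ of sensitive features when $\sum_jTV(j)$ is of order $m_s$, provided each gradient coordinate depends mainly on its own feature.

This leads to two questions. (1) How much accuracy must be given up to hide the sensitive features from attackers who know a subset of the others? (2) Does $m_s+\sum_jTV(j)$ govern this cost when the loss has no coordinate structure?

**Contributions.** Call $\Lambda$ the *price* of a guarantee if the optimal excess risk is of order $\min\{1,\sqrt{\Lambda/(n\epsilon)}\}$.

1. **An Algorithm for Every Family of Attackers:** Each attacker imagines how a record would look if its secret were different. The price is bounded by the amount of information that this counterfactual record carries about *which attacker imagined it* (Theorems 3.3 and 3.4). The number of attackers, the domain size and the parameter dimension do not otherwise enter.
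2. **The Sum of TV Scores Is the Price:** For conditionally independent features, defeating all $2^m$ subsets at once has price $O(\log k+\sum_jTV(j))$ for every convex Lipschitz loss. This is optimal in the worst case. A similar upper bound holds for weakly dependent Ising features.
3. **Partial Knowledge Is the Hardest:** Under arbitrary correlation, the worst-case price of any family $\mathcal I$ of subsets is $\Theta(\log k+\log|\mathcal I|)$. Attackers who know no features or all features are cheap to defeat. Those who know half can force price $\Omega(m)$.
4. **Unknown Correlation:** For binary features, upper bounds on the scores suffice. Knowing only their sum $W$ multiplies the term $W$ by $\Theta(\log(m/W))$.

### 1.1 Related work

**Relaxations of DP.** Semi-sensitive DP corresponds to the attacker who knows every insensitive feature. For it, Ghazi et al. (2021) obtain excess risk $\tilde O(k/(\epsilon\sqrt n))$ under pure privacy. Ghazi et al. (2024) obtain $\tilde O((\log k\log(1/\delta))^{1/4}/\sqrt{n\epsilon})$ under approximate privacy, and a lower bound $\Omega(\sqrt{\log k/(n\epsilon)})$ for small $\delta$. Bayesian coordinate DP (Aliakbarpour et al., 2025) treats the attacker who knows no feature, in the local model. Per-attribute DP (Ghazi et al., 2023) does not model correlation. We know of no optimal rates for the attackers between the two extremes. Our rates are not directly comparable with those of Wang et al., whose privacy notion and loss class differ from ours.

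**Correlated Data.** Our guarantee is an instance of Pufferfish privacy (Kifer and Machanavajjhala, 2014), and a central version of profile-based privacy (Geumlek and Chaudhuri, 2019). Song et al. (2017) use couplings to calibrate additive noise, and Pierquin et al. (2024) and Ding et al. (2026) develop this approach. Those mechanisms pay for how far a coupling moves the query. Ours pays for how much the couplings differ from one another. Pufferfish guarantees need not compose; see Bai et al. (2026).

**Techniques.** We combine the exponential mechanism (McSherry and Talwar, 2007) with multiplicative weights (Hardt and Rothblum, 2010). Per-record models with Gaussian updates, and the grouped lower-bound instance, come from Ghazi et al. (2024). Square-root rates for query release under ordinary pure DP are due to Nikolov (2023), Fitzsimons (2026) and Zou (2026). Used as they stand, these results have price $\log|\mathcal X|$, which is at least of order $m$. Fitzsimons also samples a whole multiplicative weights transcript, with different weights. Our sweeping step is the balayage of classical potential theory (Fukushima et al., 2011).

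## 2 Partially informed attackers: setup and mechanisms

A record is $x=(s,u)\in\mathcal X=\{0,\dots,k-1\}\times\mathcal U_1\times\dots\times\mathcal U_m$, where $k\ge2$ and each $\mathcal U_j$ is finite. The value $s$ is sensitive, so $m_s$ sensitive bits give $k=2^{m_s}$. A database is $\mathcal D=\{(x_i,y_i)\}_{i\in[n]}$. As in Wang et al., the labels $y_i$ are public. Logarithms are natural.

**Definition 2.1 (Privacy against a Family).** An *attacker* is a pair $(\mu,\mu')$ of distributions on $\mathcal X$. An algorithm $\mathcal A$ is *$\epsilon$-private against* a family $\mathcal F$ of attackers if
$$\Pr_{x_i\sim\mu}[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr_{x_i\sim\mu'}[\mathcal A(\mathcal D)\in E],$$
and likewise with $\mu,\mu'$ exchanged. This must hold for every $(\mu,\mu')\in\mathcal F$, every $i$, all values of the other records, and every event $E$.

**Definition 2.2 (Partially Informed Attackers).** Let $P$ be a distribution on $\mathcal X$ giving each $s$ positive probability, and let $\mathcal I$ be a nonempty family of subsets of $[m]$. Then $\mathcal F(P,\mathcal I)$ consists of the pairs
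$$\big(P(\cdot\mid s,u_I),\ P(\cdot\mid s',u_I)\big),\qquad I\in\mathcal I,\quad s\ne s',$$
for which both conditioning events have positive probability. We write $\mathcal F(P)$ when $\mathcal I$ contains all subsets.

*Remark 2.3.* By Bayes' rule, an attacker who knows $u_I$ and all other records changes the odds between two sensitive values by a factor of at most $e^\epsilon$. Our upper bounds also allow $P$ to depend on the record's label: one uses a separate reference kernel for each record, and the proofs are unchanged.

**Definition 2.4 (TV Scores).** Give $S$ the uniform prior on $\{s,s'\}$ and keep the conditional laws $P_{U\mid S}$. Let $TV_{s,s'}(j)$ be the largest TV distance between the posteriors of $S$ given two possible values of $U_j$. Set $TV(j)=\max_{s\ne s'}TV_{s,s'}(j)$.

For a balanced sensitive bit, this is the single-feature score of Wang et al. We balance the prior because $\mathcal F(P,\mathcal I)$ does not depend on base rates.

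**Example 2.5.** Let $S$ be a fair bit, and let each bit $U_j$ independently equal $S$ with probability $(1+\tau)/2$. Then $TV(j)=\tau$. Randomized response on each $U_j$ with parameter $\epsilon/\tau$ respects the per-feature budgets $\epsilon/TV(j)$. Yet if $\tau\le\epsilon$ and $m\tau^2\to\infty$, a majority vote recovers $S$ with probability tending to one. These budgets alone therefore do not give Definition 2.1.

A coupling $\Gamma$ of $(\mu,\mu')$ has two *conditional kernels*, $K(x,\cdot)=\Gamma(x,\cdot)/\mu(x)$ and $K'(z,\cdot)=\Gamma(\cdot,z)/\mu'(z)$. Their rows are defined on the supports of $\mu$ and $\mu'$, respectively. Each row is the law of a counterfactual record. Write $\mathrm D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_zp(z)^\alpha q(z)^{1-\alpha}$ for the Rényi divergence, which is nondecreasing in $\alpha\in(1,\infty]$.

**Definition 2.6 (Counterfactual Capacity).** $C_\alpha(\mathcal F)$ is the infimum of all $\Lambda$ with the following property. There are a Markov kernel $Q_0$ on $\mathcal X$ and a coupling for each attacker such that every row of every conditional kernel $K$ satisfies
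$$\mathrm D_\alpha\big(K(x,\cdot)\,\|\,Q_0(x,\cdot)\big)\le\Lambda.$$

For fixed $x$ and fixed couplings, the best such bound is the Rényi capacity of the channel from attackers to counterfactuals. We often use a simple sufficient condition: if one matrix with row sums at most $e^\Lambda$ dominates all the conditional kernels entrywise, then $C_\infty(\mathcal F)\le\Lambda$.

### 2.1 Exponential mechanism with average sensitivity

A counterfactual may be far from the true record, so worst-case sensitivity is too crude. Call $w:\mathcal X\to(0,\infty)$ *$c$-stable* for a coupling if $Kw\le cw$ and $K'w\le cw$ wherever the rows are defined.

**Lemma 2.7 (Ratios of Stable Functions).** *If $w$ and $Z$ are $c$-stable for a coupling of $(\mu,\mu')$, then $\mathbb E_\mu[w/Z]$ and $\mathbb E_{\mu'}[w/Z]$ are within a factor $c^2$.*

The proof is in Appendix A.1. Integrals of stable functions are stable. Hence an exponential mechanism with stable weights has a stable normalizer, and is private.

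## 3 ERM against partially informed attackers

Let $F(\theta,\mathcal D)=\frac1n\sum_i\ell(\theta;x_i,y_i)$, and let $R(\theta)=F(\theta,\mathcal D)-\min_\Theta F(\cdot,\mathcal D)$ be the excess risk. We require accuracy on every database, whether or not it resembles a sample from $P$.

**Assumption 3.1 (Regularity).** $\Theta$ is a closed convex subset of the unit ball of $\mathbb R^p$. The loss is convex and differentiable in $\theta$ on a neighborhood of $\Theta$, and $\|\nabla\ell\|_2\le1$ on $\Theta$.

Other radii and Lipschitz constants follow by rescaling. The dependence of $\ell$ on $x$ is arbitrary.

**Definition 3.2 (Price).** Let $R^*(\mathcal F)$ be the supremum, over $p$, $\Theta$, losses and labels, of $\inf_{\mathcal A}\max_{x_1,\dots,x_n}\mathbb E R(\mathcal A(\mathcal D))$, where $\mathcal A$ is $\epsilon$-private against $\mathcal F$. Put
$$\operatorname{rate}(\Lambda)=\min\{1,\sqrt{\Lambda/(n\epsilon)}\}.$$
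The family has *price* $O(\Lambda)$ if $R^*(\mathcal F)=O(\operatorname{rate}(\Lambda))$ for all $n\ge1$ and $0<\epsilon\le1/3$, with a universal constant. Prices $\Omega(\Lambda)$ and $\Theta(\Lambda)$ are defined likewise.

### 3.1 Algorithm and guarantees

Fix $0<\epsilon\le1$ and $\Lambda\ge0$ such that
$$C_\alpha(\mathcal F)\le\Lambda\quad\text{for }\alpha=1+\frac{\epsilon}{\Lambda+2},\qquad\text{and set}\quad\beta=\frac{\epsilon}{2(\Lambda+2)}.\tag{1}$$
Choose couplings and a strictly positive kernel $Q_0$ with all divergences at most $\Lambda+1/2$. Positivity is obtained by mixing in a little of the uniform kernel. Let $\pi$ be the stationary law of $Q_0$, and define
$$Q(x,z)=\frac12\Big(Q_0(x,z)+\frac{\pi(z)Q_0(z,x)}{\pi(x)}\Big),\qquad\mathcal E(f)=\sum_x\pi(x)f(x)\,(2f-Qf)(x).$$
The Markov kernel $Q$ is self-adjoint on $L^2(\pi)$ with norm one, so $\mathcal E(f)\ge\sum_x\pi(x)f(x)^2$.

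A *model* is a function $f>0$ with $Qf\le2f$ and $\mathcal E(f)=1$. The constant $1$ is a model. The inequality $Qf\le2f$ will make $f^\beta$ stable for every attacker. It also makes
$$\nu_f(x)=\pi(x)f(x)\,(2f-Qf)(x)$$
a probability distribution.

For a positive function $\varphi$, let $\hat\varphi$ minimize $\mathcal E$ over all functions that are pointwise at least $\varphi$. The *sweep* of $\varphi$ is $\mathsf S(\varphi)=\hat\varphi/\sqrt{\mathcal E(\hat\varphi)}$. Lemma A.1 shows that it is a model.

For a tuple of models $\mathbf f=(f_1,\dots,f_n)$, let $\theta(\mathbf f)$ be the minimum-norm minimizer over $\Theta$ of the synthetic risk $\frac1n\sum_i\mathbb E_{z\sim\nu_{f_i}}\ell(\theta;z,y_i)$. For $\xi\in\mathbb R^p$, define an updated tuple $\mathbf f^\xi$ by
$$g_i(z)=\nabla\ell(\theta(\mathbf f);z,y_i),\qquad f_i^\xi=\mathsf S\big(f_i\,e^{\langle\xi,g_i\rangle}\big).$$

> **Algorithm 1 (Swept exponential mechanism).** Input: $\mathcal D$, the kernel $Q_0$, and an exponent $\beta$.
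>
> 1. Set $N=\beta n$ and $\sigma^2=1/(4N)$.
> 2. Define a prior $\Pi$ as follows. Draw $T\ge0$ with $\Pr(T=t)=2^{-t-1}$. Starting from $(1,\dots,1)$, apply $T$ updates with independent $\xi\sim\mathcal N(0,\sigma^2I_p)$. Let $\Pi$ be the law of the result.
> 3. Sample $\mathbf f$ with density proportional to $w(\mathbf f)=\prod_if_i(x_i)^\beta$ with respect to $\Pi$.
>
> Output: $\theta^{priv}=\theta(\mathbf f)$.

The prior uses only public information. The records enter in Step 3 alone.

**Theorem 3.3 (Privacy Guarantee).** *Under (1), Algorithm 1 is $\epsilon$-private against $\mathcal F$, even if $\mathbf f$ is released. So is a sequence of runs with the same $Q_0$, adaptively chosen losses, and fixed positive exponents summing to $\beta$.*

**Theorem 3.4 (Utility Guarantee).** *Under Assumption 3.1, with $\beta$ as in (1), every database satisfies*
$$\mathbb ER(\theta^{priv})\le24\sqrt{\frac{\Lambda+2}{n\epsilon}}.$$
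*If $F(\cdot,\mathcal D)$ is $\lambda$-strongly convex, then $\mathbb ER(\theta^{priv})\le68(\Lambda+2)/(\lambda n\epsilon)$.*

Appendices A.2 and A.3 contain the proofs. The idea for utility is as follows. If the synthetic gradient at $\theta(\mathbf f)$ is inaccurate, one more update multiplies the expected weight by a large factor. That update costs only a factor $2$ in the prior. Inaccurate tuples therefore carry a small share of the total weight. The argument never counts how many updates are needed, which is why $\log|\mathcal X|$ does not appear.

It remains to bound the capacity.

**Theorem 3.5 (Capacity Bounds).**

*(a) For every $P$ and $\mathcal I$, we have $C_\infty(\mathcal F(P,\mathcal I))\le\log k+\log|\mathcal I|$.*

*(b) If $U_1,\dots,U_m$ are independent given $S$, then $C_\infty(\mathcal F(P))\le\log k+4\sum_jTV(j)$.*

*(c) Let $u\in\{\pm1\}^m$ and $P(u\mid s)\propto\exp(\sum_{j<l}J_{jl}u_ju_l+\sum_j\eta_j(s)u_j)$. Suppose $J$ is symmetric with zero diagonal and $\max_j\sum_l|J_{jl}|\le1/(4e)$. Then $C_\infty(\mathcal F(P))\le\log k+2e\sum_j\max_{s,s'}|\eta_j(s)-\eta_j(s')|$.*

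See Appendix A.4. In (b), counting subsets would give only $\log k+m\log2$. The gain arises because a counterfactual changes few features, and so reveals little about which features the attacker held fixed.

**Extension to Query Release.** For a finite class $\mathcal H$ of functions $h(x,y)\in[-1,1]$, a different prior gives synthetic distributions that match all the empirical means. The expected maximum error is at most $4\sqrt{\log(4|\mathcal H|)/N}$, and privacy is unchanged (Appendix A.3). This covers bounded nonconvex losses over finite parameter sets, such as quantized neural networks.

### 3.2 Lower bound

**Theorem 3.6 (Lower Bounds).**

*(a) For every $k$ and $m$ there is a $P$ with binary features such that, for every $\mathcal I$, the family $\mathcal F(P,\mathcal I)$ has price $\Omega(\log k+\log|\mathcal I|)$.*

*(b) Let the features be binary and independent given $S$, with every $P(U_j=1\mid s)\in[1/4,3/4]$. Fix $s\ne s'$ and sort the scores $TV_{s,s'}(j)$ as $t_1\ge\dots\ge t_m$. Then $\mathcal F(P)$ has price $\Omega(\log k+\max_jjt_j)$.*

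Appendix A.5 gives the proof, together with the squared bounds for strongly convex losses.

**Corollary 3.7 (Optimal Rates).** *For every $\mathcal I$, the worst-case price of $\mathcal F(P,\mathcal I)$ is $\Theta(\log k+\log|\mathcal I|)$. For $0\le W\le m$, the worst-case price of $\mathcal F(P)$ over conditionally independent $P$ with $\sum_jTV(j)\le W$ is $\Theta(\log k+W)$.*

*Proof.* Combine Theorems 3.3–3.6. For the second lower bound, put $\tau=\min\{W/m,1/2\}$. Let $P(U_j=1\mid s)$ be $(1-\tau)/2$ for $s=0$ and $(1+\tau)/2$ otherwise. Then $TV(j)=TV_{0,1}(j)=\tau$ for all $j$, and $m\tau\ge W/2$. ∎

So $\sum_jTV(j)=O(m_s)$ is exactly the condition under which conditionally independent features add nothing to the order of the worst-case price. For $k=2$, the bounds also nearly match for each individual distribution in Theorem 3.6(b), because $\sum_jt_j\le(1+\log m)\max_jjt_j$.

**Example 3.8.** Theorem 3.5(b) needs some restriction on dependence. Fix $1\le b\le m$ and a prime field larger than $k$ and $m$. Let $U_j=q(j)$, where $q$ is a uniformly random polynomial of degree at most $b$ with $q(0)=S$ (Shamir, 1979). Every $TV(j)$ is zero.

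Now condition on $u_I=0$ for a set $I$ of size $b$. If $s=0$, the record is zero. If $s\ne0$, the record is determined and its features vanish exactly on $I$. Lemma A.2 with $r=1$ therefore gives price $\Omega(\log k+\log\binom mb)$.

## 4 Unknown TV scores

The curator may not know $P$. Wang et al. estimate the scores from the database. An alternative that needs no estimator is to defeat the attackers of all plausible distributions at once.

**Theorem 4.1 (Guarantees with Unknown Correlation).** *Let $P$ range over distributions with binary, conditionally independent features.*

*(a) The union of $\mathcal F(P)$ over all $P$ with $TV(j)\le\tau_j$ for every $j$ has price $O(\log k+\sum_j\tau_j)$.*

*(b) For $1\le W\le m/2$, the union of $\mathcal F(P)$ over all $P$ with $\sum_jTV(j)\le W$ has price $\Theta(\log k+W\log(m/W))$.*

The proof is in Appendix A.6. Part (a) handles a continuum of attackers with the same bound as for a known distribution. In (b), the extra factor is the cost of not knowing which features are the correlated ones.

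## 5 Discussion

We bounded the cost of hiding a sensitive feature by the capacity of a channel from attackers to counterfactual records. For attackers who know subsets of the features, this gives optimal worst-case rates for convex ERM. It also gives the sum of the CorrDP scores an operational meaning.

Several limitations remain. First, Algorithm 1 manipulates functions on all of $\mathcal X$, and we have no efficient sampler for it. The results are information-theoretic, and we report no experiments. Second, only the attackers in $\mathcal F$ are covered, so insensitive features and membership may be revealed. Third, the lower bounds concern pure privacy, and use public labels and a parameter dimension that grows with $n$. Approximate privacy or low dimension may allow smaller error. Finally, for an individual distribution with irregular scores, our bounds on the price can differ by a factor $\log m$, even when $k=2$.

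## References

- M. Aliakbarpour, S. Chaudhuri, T. Courtade, A. Fallah, M. Jordan (2025). Enhancing feature-specific data protection via Bayesian coordinate differential privacy. arXiv:2410.18404.
- J. Bai, G. He, X. Gu, D. Kifer, K. Maeng (2026). Composition for Pufferfish privacy. arXiv:2602.02718.
- R. Bassily, A. Smith, A. Thakurta (2014). Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS.
- T. Cover, J. Thomas (2006). *Elements of Information Theory*, 2nd ed.
- N. Ding, W. Yang, Z. Zhang (2026). α-Wasserstein mechanism for Rényi Pufferfish privacy. arXiv:2605.05723.
- C. Dwork, F. McSherry, K. Nissim, A. Smith (2006). Calibrating noise to sensitivity in private data analysis. TCC.
- J. Fitzsimons (2026). Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
- M. Fukushima, Y. Oshima, M. Takeda (2011). *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed.
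- J. Geumlek, K. Chaudhuri (2019). Profile-based privacy for locally private computations. ISIT.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, C. Zhang (2021). Deep learning with label differential privacy. NeurIPS.
- B. Ghazi, R. Kumar, P. Manurangsi, T. Steinke (2023). Algorithms with more granular differential privacy guarantees. ITCS.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang (2024). On convex optimization with semi-sensitive features. COLT.
- L. Goldberg, R. Martin, M. Paterson (2005). Strong spatial mixing with fewer colors for lattice graphs. SIAM J. Comput.
- M. Hardt, G. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. FOCS.
- D. Kifer, A. Machanavajjhala (2014). Pufferfish: a framework for mathematical privacy definitions. ACM TODS.
- F. McSherry, K. Talwar (2007). Mechanism design via differential privacy. FOCS.
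- A. Nikolov (2023). Private query release via the Johnson–Lindenstrauss transform. SODA.
- C. Pierquin, A. Bellet, M. Tommasi, M. Boussard (2024). Rényi Pufferfish privacy. ICML.
- A. Shamir (1979). How to share a secret. Commun. ACM.
- S. Song, Y. Wang, K. Chaudhuri (2017). Pufferfish privacy mechanisms for correlated data. SIGMOD.
- T. Wang, L. Zhang, R. Cummings (2026). Integrating feature correlation in differential privacy with applications in DP-ERM. arXiv:2605.03945.
- Z. Zou (2026). Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

## A Omitted Proofs

### A.1 Proof of Lemma 2.7

Draw $(X,X')$ from the coupling. Stability gives $\mathbb E[w(X')\mid X]\le cw(X)$. Stability and Jensen's inequality give $\mathbb E[1/Z(X)\mid X']\ge1/(cZ(X'))$. Therefore
$$\frac1c\,\mathbb E\frac{w(X')}{Z(X')}\le\mathbb E\frac{w(X')}{Z(X)}\le c\,\mathbb E\frac{w(X)}{Z(X)}.$$
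Exchanging $X$ and $X'$ gives the other direction. ∎

### A.2 Proof of Theorem 3.3

#### A.2.1 Helper lemma

**Lemma A.1 (Sweeping).** *For every $\varphi>0$, the sweep $\mathsf S(\varphi)$ is a model. For every model $f$, every $h:\mathcal X\to\mathbb R$ and every $x$,*
$$\log\frac{\mathsf S(fe^h)(x)}{f(x)}\ge h(x)-\mathbb E_{\nu_f}h-\sum_z\pi(z)f(z)^2\big(e^{2h(z)}-1-2h(z)\big).\tag{2}$$
*Moreover, $\sum_z\pi(z)f(z)^2\le1$.*

*Proof.* The form $\mathcal E$ is positive definite, so $\hat\varphi$ exists and is unique. Increasing one coordinate preserves feasibility. Hence each partial derivative $2\pi(x)(2\hat\varphi-Q\hat\varphi)(x)$ is nonnegative, and $\mathsf S(\varphi)$ is a model.

Since $\hat\varphi\ge\varphi$ and $\mathcal E(\hat\varphi)\le\mathcal E(\varphi)$, we have $\mathsf S(\varphi)\ge\varphi/\sqrt{\mathcal E(\varphi)}$. Next,
$$\mathcal E(fe^h)=2\sum_z\pi(z)f(z)^2e^{2h(z)}-\sum_{z,z'}\pi(z)Q(z,z')f(z)f(z')e^{h(z)+h(z')}.$$
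Apply $e^a\ge1+a$ in the second sum, and use the symmetry of $\pi(z)Q(z,z')$. This gives
$$\mathcal E(fe^h)\le1+2\,\mathbb E_{\nu_f}h+2\sum_z\pi(z)f(z)^2\big(e^{2h(z)}-1-2h(z)\big).$$
Now $\log a\le a-1$ yields (2). The last claim follows from $\sum_z\pi(z)f(z)^2\le\mathcal E(f)=1$. ∎

The algorithm is well defined. Models are positive and bounded by $(\min_x\pi(x))^{-1/2}$, so $0<\int w\,d\Pi<\infty$. The sweep is continuous, since $\hat\varphi-\varphi$ is the $\mathcal E$-projection of $-\varphi$ onto the nonnegative orthant. The map $\theta(\cdot)$ is Borel, as a pointwise limit of continuous ridge-regularized minimizers.

#### A.2.2 Proving Theorem 3.3

Let $\mathcal C=\{f>0:Qf\le2f\}$. Since $Q_0\le2Q$ entrywise, every $f\in\mathcal C$ satisfies $Q_0f\le4f$. Let $K$ be any of the chosen conditional kernels. We have $\beta\le1/4$, so $1/(1-\beta)\le1+2\beta=\alpha$. Hölder's inequality gives
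$$\begin{aligned}\sum_zK(x,z)f(z)^\beta&\le\Big(\sum_zQ_0(x,z)f(z)\Big)^\beta\Big(\sum_zK(x,z)^{\frac1{1-\beta}}Q_0(x,z)^{-\frac\beta{1-\beta}}\Big)^{1-\beta}\\&\le(4f(x))^\beta\,e^{\beta(\Lambda+1/2)}\le e^{\epsilon/2}f(x)^\beta.\end{aligned}$$
The last step uses $\log4+1/2<2$. Thus $f^\beta$ is $e^{\epsilon/2}$-stable for every attacker and every $f\in\mathcal C$.

Fix all records except $x_i=x$. The density of $\mathbf f$ is $A(\mathbf f)f_i(x)^\beta/Z(x)$, where $A$ does not depend on $x$ and $Z(x)=\int A(\mathbf f)f_i(x)^\beta\,d\Pi$. The numerator and denominator are both $e^{\epsilon/2}$-stable. Apply Lemma 2.7 and integrate over the event.

For several runs with exponents $\beta_t$, fix a transcript. Take its density with respect to the data-independent law that draws each tuple from its prior. As a function of $x$, this density is a constant times
$$\prod_tf_{t,i}(x)^{\beta_t}\Big/\prod_tZ_t(x).$$
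Power means of order at most one, including geometric means, are increasing, concave and homogeneous. By Jensen's inequality they preserve $\mathcal C$. Hence each $Z_t^{1/\beta_t}$ lies in $\mathcal C$, and both products are $\beta$-th powers of members of $\mathcal C$. Lemma 2.7 applies again. ∎

### A.3 Proof of Theorem 3.4

Define the gradient error
$$\Delta=\Delta(\mathbf f)=\frac1n\sum_i\big(g_i(x_i)-\mathbb E_{\nu_{f_i}}g_i\big),\qquad\|\Delta\|\le2.$$
We show that $\mathbb E\|\Delta\|^2\le68/N$. This is trivial for $N<1$, so assume $N\ge1$, which gives $\sigma^2\le1/4$.

**One update.** Fix $\mathbf f$, put $v=\Delta/20$, and first let $\xi\sim\mathcal N(v,\sigma^2I_p)$. Each $h=\langle\xi,g_i(z)\rangle$ is Gaussian, with mean $a$ satisfying $|a|\le\|v\|\le1/10$ and variance $\gamma\le\sigma^2$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E[e^{2h}-1-2h]=e^{2a+2\gamma}-1-2a\le2\gamma+(2a+2\gamma)^2\le8\|v\|^2+4\sigma^2.$$
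Multiply (2) by $\beta$ and sum over the records to obtain
$$\mathbb E_{\xi\sim\mathcal N(v,\sigma^2I_p)}\log\frac{w(\mathbf f^\xi)}{w(\mathbf f)}\ge N\langle v,\Delta\rangle-8N\|v\|^2-1.$$
The Kullback–Leibler divergence of this Gaussian from $\mathcal N(0,\sigma^2I_p)$ is $2N\|v\|^2$. A change of measure and Jensen's inequality give
$$\mathbb E_{\xi\sim\mathcal N(0,\sigma^2I_p)}w(\mathbf f^\xi)\ge w(\mathbf f)\,e^{N\langle v,\Delta\rangle-10N\|v\|^2-1}=w(\mathbf f)\,e^{N\|\Delta\|^2/40-1}.\tag{3}$$

**Averaging over the prior.** The law $\Pi$ is an equal mixture of the starting tuple and the law obtained by updating a draw from $\Pi$ once. Therefore
$$\int\mathbb E_\xi w(\mathbf f^\xi)\,d\Pi\le2\int w\,d\Pi.\tag{4}$$
By (3) and (4), the sampled tuple satisfies $\mathbb Ee^{N\|\Delta\|^2/40}\le2e$. Jensen's inequality gives $\mathbb E\|\Delta\|^2\le40\log(2e)/N\le68/N$.

**From gradients to risk.** Let $\theta=\theta(\mathbf f)$, and let $\hat\theta$ minimize $F(\cdot,\mathcal D)$. The synthetic risk has gradient $\nabla F(\theta,\mathcal D)-\Delta$ at its minimizer $\theta$. First-order optimality gives
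$$\langle\nabla F(\theta,\mathcal D),\theta-\hat\theta\rangle\le\langle\Delta,\theta-\hat\theta\rangle.$$
Convexity then gives $R(\theta)\le2\|\Delta\|$. Strong convexity gives
$$R(\theta)\le\|\Delta\|\|\theta-\hat\theta\|-\tfrac\lambda2\|\theta-\hat\theta\|^2\le\|\Delta\|^2/(2\lambda).$$
Substituting $N=n\epsilon/(2\Lambda+4)$ proves both bounds. ∎

**Query release.** Put $t=\frac12\sqrt{\log(4|\mathcal H|)/N}$. The claimed bound is trivial if $t>1/2$, so assume $t\le1/2$. In each update, choose $h\in\mathcal H$ and a sign uniformly, and replace every $f_i$ by $\mathsf S(f_ie^{\pm th(\cdot,y_i)})$. The privacy proof holds for any prior on models.

Let $\operatorname{err}$ be the largest difference between an empirical mean and its synthetic counterpart. By (2), some update multiplies $w$ by at least $e^{N(t\operatorname{err}-4t^2)}$. Then (4) gives $\mathbb Ee^{N(t\operatorname{err}-4t^2)}\le4|\mathcal H|$. Hence $\mathbb E\operatorname{err}\le4t+\log(4|\mathcal H|)/(Nt)=8t$.

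### A.4 Proof of Theorem 3.5

**(a)** Couple each pair independently. Every row at $x=(s,u)$ is then one of the at most $k|\mathcal I|$ distributions $P(\cdot\mid s',u_I)$. Their sum dominates each of them and has mass at most $k|\mathcal I|$.

**(b)** Fix $j$ and $s\ne s'$, and let $p,p'$ be the two conditional laws of $U_j$. Under the balanced prior, the posterior $\rho(u)=p(u)/(p(u)+p'(u))$ has mean $1/2$ and oscillation at most $TV(j)$. So whenever $p(u)>p'(u)$,
$$1-\frac{p'(u)}{p(u)}=\frac{2\rho(u)-1}{\rho(u)}\le4\,TV(j).\tag{5}$$
The left side is the probability that a maximal coupling changes the value $u$.

Fix one maximal coupling for each $j$ and each unordered pair $\{s,s'\}$. Let $M_j^{s,s'}$ be the off-diagonal part of its kernel from $s$ to $s'$, with undefined rows set to zero. By (5), its row sums are at most $4\,TV(j)$.

For the attacker who knows $u_I$, keep the features in $I$ fixed and couple the others independently by these maximal couplings. Both conditional kernels are dominated by
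$$B\big((s,u),(s',u')\big)=\mathbf 1\{s\ne s'\}\prod_j\big(\mathrm{Id}+M_j^{s,s'}\big)(u_j,u_j').$$
This matrix does not depend on the attacker. Its row sums are at most $k\prod_j(1+4\,TV(j))$.

**(c)** We use a recursive coupling, in the style of Goldberg et al. (2005). Let $T_j$ be the permutation matrix that flips $u_j$. For $\delta\in[0,\infty)^m$, define
$$A_0(\delta)=\mathrm{Id},\qquad A_{d+1}(\delta)=\prod_{j=1}^m\big(\mathrm{Id}+2\delta_jT_jA_d(2|J_{j\cdot}|)\big).$$
These are polynomials in the $T_j$ with nonnegative coefficients, so they commute.

The row sums of $A_d(\delta)$ are at most $\exp(2e\|\delta\|_1)$. This follows by induction, since the bound at level $d$ gives $A_d(2|J_{j\cdot}|)$ row sums at most $e$.

Consider two Ising models with interaction $J$ on the same set of at most $d$ free sites, whose fields differ by at most $\delta$ coordinatewise. We claim that they have a coupling with both kernels dominated by $A_d(\delta)$. The case $d=0$ is trivial.

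For the step to $d+1$, suppose first that only the field at $j$ changes. The two marginals of $u_j$ are within a factor $e^{2\delta_j}$. A maximal coupling therefore flips $u_j$ with conditional probability at most $2\delta_j$, in either direction. If the two spins agree, copy the remaining spins. If they disagree, the remaining spins form two Ising models whose fields differ by $2|J_{j\cdot}|$, and we couple them by induction. Both kernels are dominated by the $j$-th factor of $A_{d+1}(\delta)$.

In general, change the fields one at a time and compose the couplings. The kernels multiply, and the unused factors dominate the identity. This proves the claim.

Conditioning on $u_I$ adds the same fields under $s$ and $s'$. So we may take $B((s,u),(s',u'))=A_m(\delta)(u,u')$ with $\delta_j=\max_{s,s'}|\eta_j(s)-\eta_j(s')|$. Its row sums are at most $k\exp(2e\|\delta\|_1)$. ∎

### A.5 Proof of Theorem 3.6

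A *step* is a pair of distributions that is a mixture of pairs from $\mathcal F$, in either order. By linearity, changing one record's law by a step changes output probabilities by a factor of at most $e^\epsilon$.

**Lemma A.2 (Packing).** *Let $M\ge2$, and let $\mu_1,\dots,\mu_M$ each be within $r\ge1$ steps of a law $\mu_0$. Suppose there are disjoint sets $A_v$ with $\mu_v(A_v)\ge1-2^{-16}$. If $\log M\ge2r\epsilon$, then $R^*(\mathcal F)\ge\operatorname{rate}(r^{-1}\log M)/182$.*

*Proof.* Set
$$b=\min\Big\{n,\Big\lfloor\frac{\log M}{2r\epsilon}\Big\rfloor\Big\},\qquad G=\lfloor n/b\rfloor,\qquad\rho=\frac{b\sqrt G}n.$$
Then $\rho^2\ge b/(2n)\ge\operatorname{rate}(r^{-1}\log M)^2/8$.

Give each label $y\in[G]$ to $b$ records, and label the remaining records $0$. Choose unit vectors $\phi_1,\dots,\phi_M$ at pairwise distance at least $1$; dimension $O(\log M)$ suffices. Put $g(x,y)=e_y\otimes\phi_v$ if $y\ge1$ and $x\in A_v$, and $g(x,y)=0$ otherwise. Use the loss $-\langle\theta,g(x,y)\rangle$ on the unit ball.

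Draw $V_1,\dots,V_G$ independently and uniformly from $[M]$. Draw the records with label $y\ge1$ independently from $\mu_{V_y}$, and fix the others. Define $\theta^*$ and $\zeta$ by
$$\theta^*=G^{-1/2}\sum_ye_y\otimes\phi_{V_y},\qquad\frac1n\sum_ig(x_i,y_i)=\rho\theta^*+\zeta.$$
Cauchy–Schwarz within each group gives $\mathbb E\|\zeta\|^2\le4\cdot2^{-16}\rho^2=(\rho/128)^2$.

Given a private output $\theta$, guess $V_y$ by the vector $\phi_v$ nearest to $\sqrt G\,\theta_y$, where $\theta_y$ is the $y$-th block. If group $y$ were drawn from $\mu_0$, the guess would be right with probability $1/M$. Changing its $b$ records one at a time shows that the actual success probability is at most $e^{rb\epsilon}/M\le M^{-1/2}<3/4$.

A wrong guess forces $\|\sqrt G\,\theta_y-\phi_{V_y}\|\ge1/2$. Hence
$$\mathbb E\|\theta-\theta^*\|^2\ge1/16.\tag{6}$$
Since $\|\theta\|\le1=\|\theta^*\|$,
$$R(\theta)\ge\langle\theta^*-\theta,\rho\theta^*+\zeta\rangle\ge\tfrac\rho2\|\theta-\theta^*\|^2-2\|\zeta\|.$$
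So $\mathbb ER(\theta)\ge\rho/64$, and some fixed database attains this bound. ∎

For the strongly convex loss $\frac14\|\theta-g\|^2$, the argument for (6) applies to $\theta/\rho$. It gives $\mathbb ER\ge\frac14\rho^2(\frac14-\frac1{128})^2$, which is of the order of the squared rate.

**Part (a).** Let $S$ be uniform. Put $U=0$ when $S=0$. Otherwise let the features be independent, each equal to $1$ with probability $1-2^{-16}/m$.

Condition on $u_I=0$. For $s=0$ this gives the point mass $\mu_0$ at the zero record. For $s\ne0$ it gives mass at least $1-2^{-16}$ to the record $(s,\mathbf 1_{[m]\setminus I})$. These records are distinct. Including $\mu_0$ itself, we have $M=1+(k-1)|\mathcal I|\ge\max\{k,|\mathcal I|\}$ laws within one step of $\mu_0$. Since $\log2\ge2\epsilon$, Lemma A.2 applies.

**Part (b).** Taking $I=[m]$ gives $k$ point masses within one step of each other. Hence the price is $\Omega(\log k)$.

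Order the features by their scores, and write $a_j=P(U_j=1\mid s)$ and $a_j'=P(U_j=1\mid s')$. Bayes' rule gives
$$t_j=\frac{|a'_j-a_j|}{(a_j+a_j')(2-a_j-a_j')},\qquad\text{so}\qquad|a_j'-a_j|\ge\tfrac34t_j.$$
Let $[s,q]$ denote the law with sensitive value $s$ and independent bits with means $q_j$.

Take $q\in[1/4,3/4]^m$ and $\gamma\in[0,1/3]^m$, and choose an attacker at random as follows. Independently for each $j$, the feature is unknown with probability $\gamma_j$. Otherwise it is known, and its value is a random bit with mean $(q_j-\gamma_ja_j)/(1-\gamma_j)\in[0,1]$. Averaging over this attacker shows that
$$[s,q]\quad\text{and}\quad\big[s',\,(q_j+\gamma_j(a'_j-a_j))_j\big]$$
are one step apart.

Now suppose $q,\tilde q\in[1/4,3/4]^m$ satisfy $|q_j-\tilde q_j|\le t_j/4$ for all $j$. Since $t_j/4\le|a_j'-a_j|/3$, we can choose $\gamma$ and $\tilde\gamma$ that lead to the same law with sensitive value $s'$. Thus $[s,q]$ and $[s,\tilde q]$ are at most two steps apart.

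Fix $j$ with $t_j>0$, and let $\mu_0=[s,(1/2,\dots,1/2)]$. By linear interpolation, every $[s,q]$ with $q\in\{1/4,3/4\}^j\times\{1/2\}^{m-j}$ is within $r=2\lceil1/t_j\rceil\le4/t_j$ steps of $\mu_0$.

Under these laws, the first $j$ features are the output of a binary symmetric channel with crossover probability $1/4$. This channel has positive capacity. By the channel coding theorem (Cover and Thomas, 2006, Theorem 7.7.1), there are universal constants $c,j_0>0$ such that, for every $j\ge j_0$, some code of length $j$ has $M\ge e^{cj}$ words and maximal error at most $2^{-16}$. Use its decoding regions as the sets $A_v$.

If $jt_j\ge\max\{j_0,3/c\}$, then $r^{-1}\log M\ge cjt_j/4\ge2\epsilon$, and Lemma A.2 gives price $\Omega(jt_j)$. Otherwise $jt_j=O(1)$, which the bound $\Omega(\log k)$ already covers. ∎

### A.6 Proof of Theorem 4.1

Use the couplings from Theorem 3.5(b). With binary features, each row sets a new sensitive value and flips the features independently. By (5), the flip probabilities satisfy $q_j\le4\,TV(j)$.

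**(a)** Every such row is dominated by $B((s,u),(s',u'))=\prod_{j:u_j\ne u_j'}4\tau_j$. This matrix has row sums $k\prod_j(1+4\tau_j)$. Apply Theorems 3.3 and 3.4.

**(b)** Let $Q_0$ draw the sensitive value uniformly and flip each feature independently with probability $q=W/m\le1/2$. Put
$$\Lambda=\log k+2W+8W\log(1/q),\qquad a=\frac{\epsilon}{\Lambda+2}.$$
Since $W\ge1$, we have $a\log(1/q)\le1$, and so $q^{-a}-1\le2a\log(1/q)$. For one feature,
$$q_j\Big(\frac{q_j}q\Big)^a+(1-q_j)\Big(\frac{1-q_j}{1-q}\Big)^a\le(1-q)^{-a}\big(1+q_j(q^{-a}-1)\big).$$
Its divergence of order $1+a$ is therefore at most $2q+2q_j\log(1/q)$. Divergences add over independent coordinates, the sensitive value contributes $\log k$, and $\sum_jq_j\le4W$. Hence (1) holds with this $\Lambda$, which proves the upper bound.

For the lower bound, let $A\subseteq[m]$ have size $b=\lfloor W\rfloor$. Take $S$ uniform, with $U=0$ when $S=0$ and $U=\mathbf 1_A$ otherwise. The scores of this distribution sum to $b\le W$. The attacker with $I=\emptyset$ links the zero record to $(s,\mathbf 1_A)$ for each $s\ne0$. Letting $A$ vary gives $M=1+(k-1)\binom mb$ point masses within one step of the zero record. Finally, $M\ge k$ and $\log\binom mb\ge\frac W2\log(m/W)$, so Lemma A.2 completes the proof. ∎
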